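\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill\rule{0.09in}{0.09in}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theor}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}

\begin{document}
\title{\Large\bf How small can the backward error of divided differences be
in the standard model of arithmetic?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smoktunowicz, Kosowski and Wr\'obel compute the Newton coefficients and the
values of the interpolating polynomial on $N+1$ real knots with backward
errors of $3(N+1)$ and $5(N+1)$ rounding units in the function values. Their
analysis uses only the standard model, in which each operation has a small
relative error. We show that, to first order, the optimal constants in this
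model lie in $[2N,2N+2]$ and $[4N,4N+2]$. The lower bounds hold for every
deterministic algorithm built from the four operations, comparisons, rounded
constants and finitely many exact constants, whatever its running time. In the
complex version of the model the optimal constants are $(2+\sqrt2)N+O(1)$ and
$(4+2\sqrt2)N+O(1)$. If exact scaling by powers of two is added to the real
model, they are $N+O(1)$ and $2N+O(1)$. The lower bounds concern what these
models can guarantee. They do not apply to algorithms that rely on further
properties of IEEE arithmetic.
\end{abstract}

\noindent{\small\it AMS subject classification: 65D05, 65G50, 65Y20}

\section{Introduction}

We study the best accuracy that an algorithm of polynomial interpolation can
guarantee. Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$ and let $N\ge1$.
Smoktunowicz, Kosowski and Wr\'obel \cite{SKW} treat divided differences and
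values of the interpolant as two cases of one problem.

\medskip
{\bf Problem I.} Given distinct knots $z_0,\dots,z_N\in\mathbb K$ and
$f_0,\dots,f_N,z,t\in\mathbb K$, find
\begin{equation}\label{p}
p_n(z;t)=\sum_{j=0}^n f_j\prod_{i=0,\ i\ne j}^n\frac{z-tz_i}{z_j-z_i},
\qquad n=0,\dots,N.
\end{equation}

The choice $t=0$, $z=1$ gives the \emph{Newton coefficients}, and $t=1$ gives
the \emph{values} at $z$. We consider these two cases and put
\[
\nu=N\ \text{ for the coefficients},\qquad \nu=2N\ \text{ for the values}.
\]

An \emph{arithmetic with unit} $\eps$ is a set $\mathbb F=-\mathbb F\subset\mathbb K$
with four operations, taking values in $\mathbb F$, such that
\begin{equation}\label{model}
fl(x\odot y)=(x\odot y)(1+\delta),\qquad |\delta|\le c_\odot\eps,\qquad
\odot\in\{+,-,*,/\}.
\end{equation}
As in \cite{SKW}, all $c_\odot$ equal $1$ in the real case, and
\[
c_+=c_-=1,\qquad c_*=1+\sqrt2,\qquad c_/=4+\sqrt2
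\]
in the complex case. We also let the arithmetic convert any rational (or complex
rational) number to an element of $\mathbb F$, with relative error at most
$c_*\eps$. We assume $c_/\eps<1$.

\begin{defi}
An algorithm has \emph{stability constant} $k_N$ if, in every arithmetic with
unit $\eps$ that contains its exact constants, and for all data from that
arithmetic, it stops and returns numbers $\tilde p_n$ with
\begin{equation}\label{stab}
|\tilde p_n-p_n(z;t)|\le\eps k_N\sum_{j=0}^n|f_j|
\prod_{i=0,\ i\ne j}^n\frac{|z-tz_i|}{|z_j-z_i|},\qquad n=0,\dots,N.
\end{equation}
\end{defi}

Inequality (\ref{stab}) is the stability condition of \cite{SKW}. It says that
each $\tilde p_n$ is exact for function values with relative perturbations at
most $\eps k_N$. Any error analysis that uses only (\ref{model}) proves a
statement of this form.

Several algorithms are known to have $k_N=O(N)$. For monotone real knots this
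is true of the scheme of divided differences, by a result of Kie\l basi\'nski
(see \cite{SKW} and \cite[Section 5.3]{Hbook}; cf.\ also \cite{Cam}). Higham
\cite{H04} obtained $5N+5$ for the first barycentric formula. Algorithm II of
\cite{SKW} covers both cases of Problem I, for real or complex knots in any
order. These results leave open whether the growth must be linear. For
comparison, recursive summation has a linear constant and pairwise summation a
logarithmic one, while compensated summation has a bounded first-order
constant, and (\ref{model}) suffices to prove it \cite[Chapter 4]{Hbook}.

We prove that no such gain is possible for Problem I. Every algorithm, in the
sense of Section 2, satisfies
\begin{equation}\label{main}
k_N\ge(c_++c_*)\,\nu-O(\eps),
\end{equation}
and an algorithm with $O(N^2)$ operations attains this up to an additive $2$ in
the real case and $5$ in the complex case. Constants in $O(\eps)$ and
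$O(\eps^2)$ may depend on $N$, but not on the data.

The closest earlier work known to us is that of Demmel, Dumitriu and Holtz
\cite{DDH}. They also consider whole classes of algorithms in the standard
model, and ask which polynomials can be evaluated with small relative error at
all. Their obstructions do not bound the size of the constant when an accurate
algorithm exists. Miller \cite{Mil} bounds from below the number of operations
of stable algorithms. We do not know of an earlier lower bound on $k_N$ that
grows with $N$ and holds for all algorithms.

Our proof uses the adversary principle of information-based complexity
\cite{TWW}: an algorithm that cannot tell two inputs apart must err on one of
them. The new ingredient is a pair of arithmetics that satisfy (\ref{model}) and
are \emph{isomorphic}, so that no computation of any length distinguishes them.

Section 2 describes the admissible algorithms. Section 3 gives two algorithms
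that serve as upper bounds. Section 4 contains their error analysis and the
lower bounds. In Section 5 we compare the constants and explain why IEEE
arithmetic is different.

\section{Algorithms}

By an \emph{algorithm} we mean a deterministic program, which may depend on $N$
and $\eps$. It has a finite set $C\subset\mathbb K$ of exact constants. It may
compute with integers exactly and without restriction. On elements of
$\mathbb F$ it may perform the following steps:
\begin{itemize}
\item copying, change of sign, and the four operations (\ref{model});
\item loading an element of $C$, or converting a rational number produced by the
integer part of the program;
\item exact tests: $x=y$ and $x<y$ in the real case, and equality and comparisons
of moduli or of arguments in the complex case.
\end{itemize}
Loops and branches are allowed, and there is no bound on time or storage. The
algorithm need not be linear in the $f_j$, and it need not return the exact
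answer in the absence of rounding errors.

We also consider a stronger real model. An arithmetic is \emph{binary} if
$2\mathbb F=\mathbb F$. An \emph{algorithm with scaling} may in addition form
$2^ex$, for an integer $e$, and the integer $\lfloor\log_2|x|\rfloor$, both
exactly. For such algorithms Definition 1 refers to binary arithmetics only.

Algorithms I and II of \cite{SKW} need no scaling. The first comprises the
scheme of divided differences and Aitken's algorithm. The second updates the
terms of (\ref{p}) by repeated division and adds them. Its first-order constants
for the coefficients and for the values are $3(N+1)$ and $5(N+1)$ in the real
case, and $(6+\sqrt2)(N+1)$ and $(8+2\sqrt2)(N+1)$ in the complex case.

\section{New algorithms}

The two algorithms below combine known devices. Their purpose is to show that
the lower bounds are sharp.

The first evaluates each term of (\ref{p}) with a single division. It adds the
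terms by Kahan's compensated summation \cite{Kah}, with the corrections
accumulated separately as in \cite{Neu}. We write $\mathrm{SUM}(y_0,\dots,y_n)$
for the result $s_n-e_n$ of the recurrences
\begin{equation}\label{sum}
s_0=y_0,\quad e_0=0,\qquad s_j=s_{j-1}+y_j,\quad
e_j=e_{j-1}+\big((s_j-s_{j-1})-y_j\big).
\end{equation}

\bigskip
\noindent{\large\bf Algorithm III}
\begin{tabbing}
\quad\=\qquad\=\qquad\=\kill
\>$a_j:=z-z_j$ \ for $j=0,\dots,N$ \qquad (values only)\\
\>for $n=0,1,\dots,N$\\
\>\>$u_n:=f_n$,\quad $w_n:=1$\\
\>\>for $j=0,1,\dots,n-1$\\
\>\>\>$d:=z_j-z_n$,\quad $w_j:=w_j\,d$,\quad $w_n:=w_n\,(-d)$\\
\>\>\>$u_j:=u_j\,a_n$,\quad $u_n:=u_n\,a_j$ \qquad (values only)\\
\>\>end\\
\>\>$p_n:=\mathrm{SUM}(u_0/w_0,\dots,u_n/w_n)$\\
\>end
\end{tabbing}
Multiplications and divisions by the initial value $1$ are omitted. The cost is
$O(N^2)$ operations.

The second algorithm is real and uses scaling. It keeps each product as a short
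leading part plus a small correction, in the spirit of Dekker \cite{Dek} and
Graillat \cite{Gra}. Let $r$ be the least integer with $2^r\ge16(N+1)^2$, and
take $C=\{0,1,\dots,4^r\}$. For $x\ne0$ let $[x]$ denote $x$ truncated towards
zero to $r$ significant bits. It is found exactly by scaling and binary search
in $C$. The product of two such numbers is also found exactly, by an integer
multiplication, a load from $C$ and a scaling.

\bigskip
\noindent{\large\bf Algorithm IV}

\smallskip\noindent
Proceed as in Algorithm III, but represent each of the products $u_j$ and $w_j$
by a pair $(g,e)$. The empty product is $(1,0)$. To multiply a pair by $x\ne0$,
put
\begin{equation}\label{pair}
b:=g\,[x],\qquad g':=[b],\qquad e':=\big((b-g')+g\,(x-[x])\big)+e\,x,
\end{equation}
and replace $(g,e)$ by $(g',e')$. When the product is needed, use $g+e$. A
product with a zero factor is set to zero.

\smallskip
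The cost is $O(N^2\log N)$ operations and comparisons.

\section{Error analysis of algorithms}

\subsection{Error analysis of Algorithms III and IV}

\begin{theor}\label{upper}
Algorithm III has stability constant $2\nu+2+O(\eps)$ in the real case and
$(2+\sqrt2)\nu+5+O(\eps)$ in the complex case. In real binary arithmetics,
Algorithm IV has stability constant $N+5+O(\eps)$ for the coefficients and
$2N+7+O(\eps)$ for the values.
\end{theor}

\noindent{\it Proof.} Consider (\ref{sum}) first. Put $Y=\sum|y_j|$. For the
computed partial sums let
$\rho_j=\tilde s_j-\tilde s_{j-1}-y_j=O(\eps)Y$. The computed difference of
$\tilde s_j$ and $\tilde s_{j-1}$ is $(y_j+\rho_j)(1+\gamma_j)$ with
$|\gamma_j|\le\eps$. Hence
\[
\tilde e_n=\sum_{j=1}^n(\rho_j+\gamma_jy_j)+O(\eps^2)Y,\qquad
\tilde s_n=\sum_{j=0}^ny_j+\sum_{j=1}^n\rho_j .
\]
The $\rho_j$ cancel in the final subtraction, which adds one more rounding. So
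the error of SUM is at most $(2\eps+O(\eps^2))Y$.

At stage $n\ge1$ of Algorithm III, each $w_j$ results from $n$ subtractions and
$n-1$ multiplications. For the values, each $u_j$ results from $n$ subtractions
and $n$ multiplications. Counting the division and the summation, we obtain
\[
k_N=\nu(c_++c_*)-c_*+c_/+2+O(\eps),
\]
which is the first claim.

Now apply (\ref{pair}) to a product $P$ of $l\le N+1$ nonzero elements of
$\mathbb F$. Put $\mu=2^{1-r}$, so that $1-\mu\le[x]/x\le1$. Without rounding
errors $g'+e'=(g+e)x$, and thus $g+e=P$ at the end. The numbers $g$ are not
affected by rounding, and $(1-\mu)^{2l}\le g/P\le1$. Therefore
$|e|\le2l\mu|P|$.

The three summands of $e'$ all have the sign of the current product or vanish,
and each passes through at most four roundings. So the computed $e$ has relative
error at most $4l\eps+O(\eps^2)$. Since $8l^2\mu\le1$, the computed $g+e$ has
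relative error at most $2\eps+O(\eps^2)$.

Thus $w_j$, and $u_j$ in the case of the values, contribute at most $N+2$ each
to $k_N$. The division contributes $1$ and the summation $2$. \qed

\subsection{Error analysis of an arbitrary algorithm}

Fix any distinct numbers $\xi_0,\dots,\xi_N\in[0,1]$. We say that knots are
\emph{of pattern} $\xi$ if $z_j=a+b\,\xi_j$ with $a$ real and $b>0$. For example,
$\xi_j=j/N$ gives equally spaced increasing knots.

\begin{theor}\label{lower}
In the real and in the complex case, the stability constant of every algorithm
(without scaling) satisfies
\begin{equation}\label{tanh}
\eps k_N\ge\tanh\Big(\nu\ln\big((1+c_+\eps)(1+c_*\eps)\big)\Big).
\end{equation}
In particular, {\rm(\ref{main})} holds. This remains true if {\rm(\ref{stab})}
is required only for $n=N$, for knots of pattern $\xi$, and for real $z$ and
$f_0$ with $f_1=\dots=f_N=0$.
\end{theor}

For such data (\ref{stab}) bounds the relative error of $\tilde p_N$ by
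$\eps k_N$.

We obtain arithmetics by deforming a very accurate one. Let
$\mathbb F_0=-\mathbb F_0$ be a closed subset of $\mathbb K$ containing
$C\cup\{0,1\}$, and let $\rd(x)$ be an element of $\mathbb F_0$ nearest to $x$.
A \emph{deformation} is a map
\[
Tx=\tau(|x|)\,\frac{x}{|x|},\qquad T0=0,
\]
that fixes every element of $C\cup\{1\}$, where $\tau$ is an increasing
homeomorphism of $[0,\infty)$. On the set $T\mathbb F_0$ we define
\begin{equation}\label{ops}
fl(Tx\odot Ty)=T\big(\rd(x\odot y)\big),\qquad x,y\in\mathbb F_0,
\end{equation}
and we convert a rational number $a$ to $T(\rd(a))$.

\begin{lemma}\label{two}
Let $T_+$ and $T_-$ be deformations for which {\rm(\ref{ops})} defines
arithmetics with unit $\eps$. Let $\mathbf x$ be a vector of data from
$\mathbb F_0$. Suppose that an algorithm, run in $T_\pm\mathbb F_0$ on
$T_\pm\mathbf x$, approximates a number $P_\pm\ne0$ with relative error at most
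$\eps k<1$. Then its two outputs are $T_+y$ and $T_-y$ for a single
$y\in\mathbb F_0$, and
\begin{equation}\label{Q}
\eps k\ge\tanh\frac{|\ln Q|}2,\qquad\text{where}\quad
Q=\Big|\frac{T_+y}{T_-y}\cdot\frac{P_-}{P_+}\Big| .
\end{equation}
\end{lemma}

\noindent{\it Proof.} We claim that after any number of steps the two runs are
at the same instruction, hold the same integers, and hold numbers $T_+x$ and
$T_-x$, with a common $x\in\mathbb F_0$, in corresponding registers. This is
true at the start. It is preserved by operations and conversions because of
(\ref{ops}), and by loads and changes of sign because $T_\pm$ fix $C$ and are
odd. Tests have the same outcome, since a deformation preserves arguments and
the order of moduli. This proves the claim and the first assertion.

Both $|T_\pm y/P_\pm|$ lie in $[1-\eps k,1+\eps k]$. Hence $Q$ and $1/Q$ are at
most $(1+\eps k)/(1-\eps k)$, which is (\ref{Q}). \qed

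\medskip
The deformation we need stretches all very small numbers by a factor $\beta$ and
shrinks all very large ones by the same factor. This uses up the error allowed in
multiplications. Near one large number it also changes the slope by a factor
$\alpha$, which uses up the error allowed in subtractions. The differences of the
knots are affected by both factors.

Fix $\alpha_0$ and $\beta_0$ with
\begin{equation}\label{ab}
1<\alpha_0<1+c_+\eps,\qquad 1<\beta_0<1+c_*\eps .
\end{equation}
Let $(\alpha,\beta)=(\alpha_0,\beta_0)$ for $T_+$ and
$(\alpha,\beta)=(1/\alpha_0,1/\beta_0)$ for $T_-$. For a large integer $m$ put
$q=e^{1/m}$. Let $G$ be the multiplicative group generated by $q$ and $-1$ in
the real case, and by $q$ and $e^{\pi\mathrm i/m}$ in the complex case. Let $H$
be a large power of $q$, and put
\begin{equation}\label{data}
z_j=H+\frac{\xi_j}H,\qquad z=qH,\qquad f_0=H,\qquad f_1=\dots=f_N=0,
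\end{equation}
\[
\mathbb F_0=\{0\}\cup G\cup\pm C\cup\{\pm z_0,\dots,\pm z_N\}.
\]
Then $\rd(x)=x(1+O(1/m))$ for all $x\in\mathbb K$.

Let $\chi$ be the odd function that equals $0$ on $[0,1]$, $1-s$ at
$s\in[1,2]$, and $-1$ on $[2,\infty)$. For $x\ne0$ put
\[
\psi(x)=\chi\Big(\frac{3\ln|x|}{\ln H}\Big).
\]
Thus $\psi(x)=1$ for $|x|\le H^{-2/3}$, $\psi(x)=0$ for
$H^{-1/3}\le|x|\le H^{1/3}$, and $\psi(x)=-1$ for $|x|\ge H^{2/3}$. Define
$\tau(r)=r\beta^{\psi(r)}$ for $0<r\le H$, and continue $\tau$ as a continuous
piecewise linear function with slopes
\begin{equation}\label{slopes}
\alpha\beta\ \text{ on }[H,H+1/H],\qquad
\frac1{\alpha\beta}\ \text{ on }[H+1/H,qH],\qquad
\frac1\beta\ \text{ on }[qH,\infty).
\end{equation}
On $(0,H]$ the derivative of $\ln\tau$ with respect to $\ln r$ is at least
$1-3|\ln\beta|/\ln H$. So for large $H$ the function $\tau$ is increasing. It
also fixes the moduli of the constants, and therefore defines a deformation
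$T=T_\pm$.

Below, $o(1)$ refers to $H\to\infty$ with $m$, $C$, $N$ and $\xi$ fixed, and is
uniform in the operands. We write $A\approx B$ if $|A/B-1|\le K/m+o(1)$ with an
absolute constant $K$.

\begin{lemma}\label{arith}
We have
\begin{equation}\label{size}
Tx\approx T(\rd(x))\approx x\,\beta^{\psi(x)}\qquad(x\in\mathbb K,\ x\ne0).
\end{equation}
If $m$ is large enough, and then $H$ is large enough, {\rm(\ref{ops})} defines
an arithmetic with unit $\eps$.
\end{lemma}

\noindent{\it Proof.} Let $\varphi$ be the continuous function with
$\varphi(0)=0$ that has slope $1/\alpha$ on $[H,qH]$ and slope $1$ elsewhere.
Put $\Phi x=\varphi(|x|)x/|x|$ and $\Phi0=0$. Then
$\varphi(r)=r(1+O(1/m))$. The functions $\tau(r)$ and
$\varphi(r)\beta^{\psi(r)}$ agree for $r\le H$ and differ by $O(1/H)$ for
$r\ge H$. Hence
\begin{equation}\label{TPhi}
Tx=\beta^{\psi(x)}\,\Phi x\,(1+o(1)).
\end{equation}
Also
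\begin{equation}\label{slow}
|\psi(x)-\psi(y)|\le\frac{3\,\big|\ln|x/y|\big|}{\ln H}.
\end{equation}
These relations give (\ref{size}). It remains to estimate the factor
\[
R=\frac{T(\rd(x\odot y))}{Tx\odot Ty},\qquad x,y\in\mathbb F_0 .
\]
If $x\odot y=0$, then the numerator and the denominator both vanish and there is
no error. We exclude this case.

\smallskip
\emph{Multiplication, division and conversion.} If $a+b+c=0$, then
\begin{equation}\label{chi}
|\chi(a)+\chi(b)+\chi(c)|\le1 .
\end{equation}
Indeed, by symmetry we may assume $a,b\ge0$. The sum then equals
$|\chi(a+b)|-|\chi(a)|-|\chi(b)|$, and
$\max(|\chi(a)|,|\chi(b)|)\le|\chi(a+b)|\le1$. By (\ref{size}) and (\ref{chi}),
a product has
\[
R\approx\beta^{\psi(xy)-\psi(x)-\psi(y)}\in[1/\beta_0,\beta_0].
\]
The same range is obtained for a quotient, since $\psi(1/y)=-\psi(y)$, and for a
conversion, directly from (\ref{size}).

\smallskip
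\emph{Addition and subtraction.} As $T$ is odd and $\mathbb F_0$ is symmetric,
it suffices to consider $x-y$. Let $J=[H,H+1/H]$. Suppose first that $x$ and $y$
both lie in $J$ or both lie in $-J$. Then $Tx-Ty=\alpha\beta(x-y)$ and
$\psi(x-y)=1$, so $R\approx1/\alpha$.

For all other pairs we may assume $|x|\ge|y|$, and we claim that
\begin{equation}\label{sep}
|x-y|\ge\sigma|x|,
\end{equation}
with $\sigma>0$ independent of $H$. The quotients of nonzero elements of
$G\cup\pm C$ lie in finitely many cosets of the discrete group $G$. Those
different from $1$ are therefore bounded away from $1$. Since the points of
$\pm J$ are within $1/H$ of $\pm H\in G$, (\ref{sep}) follows for large $H$.

By (\ref{slow}) and (\ref{sep}), $\psi(x-y)=\psi(x)+o(1)$. If $y\neq0$, then
(\ref{slow}) also gives $|y|\,|\psi(y)-\psi(x)|\le3|x|/\ln H$. So by
(\ref{TPhi}),
\begin{equation}\label{diff}
Tx-Ty=\beta^{\psi(x)}(\Phi x-\Phi y)+o(1)\,|x| .
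\end{equation}
The function $g(r)=\varphi^{-1}(r)-r$ vanishes at $0$ and has slopes $0$ and
$\alpha-1$. For $|\zeta|=|\zeta'|=1$ and $r,r'\ge0$ we therefore have
\begin{align*}
|g(r)\zeta-g(r')\zeta'|^2&=(g(r)-g(r'))^2+g(r)g(r')|\zeta-\zeta'|^2\\
&\le(\alpha_0-1)^2\,|r\zeta-r'\zeta'|^2 .
\end{align*}
Taking $r\zeta=\Phi x$ and $r'\zeta'=\Phi y$, we get
\begin{equation}\label{lip}
\Big|\frac{x-y}{\Phi x-\Phi y}-1\Big|\le\alpha_0-1 .
\end{equation}
In particular $|\Phi x-\Phi y|\ge\sigma|x|/2$, so the last term of (\ref{diff})
is negligible. Together with (\ref{size}) this yields
$R\approx(x-y)/(\Phi x-\Phi y)$.

We have shown that $|R-1|\le\alpha_0-1+O(1/m)+o(1)$ for sums and differences,
and the same with $\beta_0$ for the other operations. The inequalities
(\ref{ab}) are strict and $c_*\le c_/$, so (\ref{model}) holds. \qed

\medskip
\noindent{\it Proof of Theorem \ref{lower}.} We may assume $\eps k_N<1$. Let $P$
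be the exact value of $p_N$ for the data (\ref{data}), and let $P_\pm$ be the
exact values for their images under $T_\pm$. For the coefficients the point
$z=qH$ is not used. By (\ref{slopes}) the knots $Tz_j$ are of pattern $\xi$, and
\begin{equation}\label{images}
Tz_j-Tz_i=\alpha\beta\,(z_j-z_i),\qquad
Tz-Tz_i=\frac{z-z_i}{\alpha\beta}\,(1+o(1)),\qquad Tf_0=\frac{f_0}\beta .
\end{equation}
In both cases of Problem I it follows that
\[
P_\pm=\beta_0^{\mp1}(\alpha_0\beta_0)^{\mp\nu}P\,(1+o(1)).
\]
By Lemmas \ref{two} and \ref{arith} the outputs are $T_\pm y$. For large $H$ we
have $|P|\ge H$. As $|T_+y|\ge(1-\eps k_N)|P_+|$, (\ref{size}) gives
$|y|\ge H^{2/3}$ for large $H$, and then $T_\pm y\approx\beta_0^{\mp1}y$.
Therefore
\[
Q\approx(\alpha_0\beta_0)^{2\nu}.
\]
In (\ref{Q}) let $H\to\infty$, then $m\to\infty$, and finally let $\alpha_0$ and
$\beta_0$ tend to their upper limits in (\ref{ab}). This proves (\ref{tanh}).
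\qed

\medskip
For quantities that involve no summation, the same argument gives the
first-order constant exactly.

\begin{prop}
Consider real algorithms without scaling that compute one of
\[
\prod_{i\ne j}(z_j-z_i),\qquad \prod_{i\ne j}\frac{z-z_i}{z_j-z_i},\qquad
\prod_{0\le i<j\le N}(z_j-z_i)
\]
with relative error at most $\eps k$ in every arithmetic with unit $\eps$ that
contains their constants. Up to $O(\eps)$, the best possible $k$ is $2N-1$,
$4N-1$ and $N(N+1)-1$, respectively.
\end{prop}

\noindent{\it Proof.} Direct evaluation attains these constants. For the lower
bounds we use (\ref{data}) and (\ref{images}) again.

The first and third quantities are products of $l$ differences of knots, with
$l=N$ and $l=N(N+1)/2$. Their moduli are at most $1/H$. Hence $|y|\le H^{-2/3}$
for large $H$, and $T_\pm y\approx\beta_0^{\pm1}y$. This gives
$1/Q\approx(\alpha_0^{l}\beta_0^{l-1})^2$.

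The second quantity has modulus at least $H$ for large $H$, and we get
$Q\approx(\alpha_0^{2N}\beta_0^{2N-1})^2$. In each case we pass to the limit in
(\ref{Q}) as before. \qed

\medskip
{\bf Remark.} The complex case of Theorem \ref{lower} concerns complex operations
of which only (\ref{model}) is known. A program that works with real and
imaginary parts in a real arithmetic is a real algorithm, and the real bound
applies to it.

\subsection{Error analysis of algorithms with scaling}

Exact scaling rules out the factor $\beta$, but not the factor $\alpha$. The
resulting bound needs no very large or very small data.

\begin{theor}\label{scal}
The stability constant of every real algorithm with scaling satisfies
\[
\eps k_N\ge\tanh\big(\nu\ln(1+\eps)\big),\qquad\text{so}\qquad
k_N\ge\nu-O(\eps).
\]
It is enough to require {\rm(\ref{stab})} for $n=N$, $f=(1,0,\dots,0)$,
$z\in[1,2]$ and knots of pattern $\xi$ in $[1,2]$. The bound remains true if
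$c_*$ and $c_/$ are replaced by arbitrarily small positive numbers.
\end{theor}

\noindent{\it Proof.} We may assume $\eps k_N<1$. Fix $1<\alpha_0<1+\eps$, and let
$\alpha=\alpha_0^{\pm1}$ for $T_\pm$. Since $C$ is finite, there is $\omega$
such that, for all small $\eta>0$, the interval $I=[\omega,\omega+3\eta]$ lies
in $(1,2)$ and contains no number $2^e|c|$ with $c\in C$, $e\in\mathbb Z$.

On $[1,2]$ let $\tau$ be continuous and equal to the identity outside $I$. Let
it have slope $\alpha$ on $[\omega,\omega+\eta^2]$, have slope $1/\alpha$ on
$[\omega+\eta^2,\omega+\eta]$, and be linear on the rest of $I$. We have
$|\tau(\omega+\eta)-\omega-\eta|\le(\alpha_0-1)\eta$. The last slope is thus
within $(\alpha_0-1)/2$ of $1$, and it lies in $[1/\alpha_0,\alpha_0]$ because
$\alpha_0<2$. Extend $\tau$ by $\tau(2r)=2\tau(r)$. The resulting deformation
satisfies
\begin{equation}\label{bin}
Tx=x(1+O(\eta)),\qquad \frac1{\alpha_0}\le\frac{x-y}{Tx-Ty}\le\alpha_0
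\quad(x\ne y).
\end{equation}

Take $z_j=\omega+\xi_j\eta^2$, $f=(1,0,\dots,0)$ and, for the values,
$z=\omega+\eta$. Let $\mathbb F_0$ consist of $0$ and the numbers $\pm2^es$, where
$s$ runs over a finite $\eta$-dense subset of $[1,2)$ chosen so that
$\mathbb F_0$ contains $C$, $1$ and these data. By (\ref{bin}), the operations
(\ref{ops}) have relative errors at most $\alpha_0-1+O(\eta)$ for sums and
differences, and $O(\eta)$ otherwise. So for small $\eta$ we have two binary
arithmetics with unit $\eps$.

The maps $T_\pm$ commute with scaling and preserve $\lfloor\log_2|x|\rfloor$.
The proof of Lemma \ref{two} therefore applies to algorithms with scaling. Here
$T_+y/T_-y=1+O(\eta)$ and $P_-/P_+=\alpha_0^{2\nu}(1+O(\eta))$. In (\ref{Q}) let
$\eta\to0$ and then $\alpha_0\to1+\eps$. \qed

\subsection{Error analysis for ordinary binary data}

The number systems constructed above have relative spacing much finer than
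$\eps$. The model (\ref{model}) permits this, but one may ask whether the bound
depends on it. For exact algorithms of bounded length the same constant is
obtained on a fixed input made of ordinary binary numbers. Here we follow the
usual practice of choosing one error $\delta$ for each operation executed.

\begin{theor}\label{dyadic}
Let $W$ be a real algorithm without scaling that does not depend on $\eps$,
performs a bounded number of steps, and returns $p_N$ exactly when all steps are
exact. For every $\theta>0$ there is an input of dyadic rationals, with equally
spaced knots and $f_1=\dots=f_N=0$, with the following property. For all small
enough $\eps$, some choice of errors $|\delta|\le\eps$ in the operations of $W$
gives $|\tilde p_N-p_N|\ge(2\nu-\theta)\,\eps\,|p_N|$, and $p_N\ne0$.
\end{theor}

\noindent{\it Proof.} With parameters $v=(v_1,\dots,v_4)$ and $h$, take
\[
z_j=v_1h^{-2}+jv_2h,\qquad z=v_1h^{-2}+v_3h^{-1},\qquad f_0=v_4h^{-1},
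\]
where $z$ is used only for the values. View $W$ as a finite tree, with all
conversions exact. Discard the nodes from a division by the zero function
onwards, since exact runs never reach them. The data, the constants and the
results at the other nodes form a finite set $X\subset\mathbb R(v,h)$. Adjoin
$0$ and all negatives to $X$.

Write each nonzero element of $X-X$ as $h^kA(v,h)/B(v,h)$, where the polynomials
$A(v,0)$ and $B(v,0)$ are not zero. Choose a vector $v^0$ of positive dyadic
rationals at which none of these polynomials vanishes. For $v$ near $v^0$ and
small $h>0$, all exact runs then follow the same branch. The output of this
branch is the rational function $p_N$.

For real $s$ near $0$ put
$v(s)=(e^{s}v^0_1,\,e^{-2s}v^0_2,\,e^{2s}v^0_3,\,e^{s}v^0_4)$. If $x\in X-X$ has
the expansion $\sum_{l\ge k}x_l(v)h^l$ with $x_k\ne0$, we call $k$ its order and
define
\[
x^{(s)}=e^{s\sgn k}x_k(v(s))\,h^k+\sum_{l>k}e^{2s\sgn l}x_l(v(s))\,h^l .
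\]
Put also $0^{(s)}=0$. The function $h^{-k}x^{(s)}$ is analytic near
$(s,h)=(0,0)$, because it differs from $e^{2s}h^{-k}x(v(s),h)$ in finitely many
terms. If $x$ is a constant or a datum, then $x^{(s)}$ does not depend on $s$.

Let $w=x\odot y$ be an operation on our branch. If $w=0$, then
$x^{(s)}\odot y^{(s)}=0$. Otherwise we claim that
\[
R(s,h)=\frac{w^{(s)}}{x^{(s)}\odot y^{(s)}}
\]
is analytic near $(0,0)$, and that $R(s,0)=e^{\lambda s}$ with
$\lambda\in\{-1,0,1\}$. There are three cases.
\begin{itemize}
\item For a product or quotient of elements of orders $k$ and $l$, we have
$\lambda=\sgn(k\pm l)-\sgn k\mp\sgn l$.
\item For a sum or difference whose leading terms do not cancel, the numerator
and the denominator have the same leading term, so $\lambda=0$.
\item If the leading terms cancel, they do so identically in $v$. The
denominator is then $\sum_le^{2s\sgn l}w_l(v(s))h^l$. So $\lambda=-\sgn k$,
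where $k$ is the order of $w$.
\end{itemize}
Since $R(0,h)=1$, it follows that
\[
|R(s,h)-1|\le|s|\,\big(1+O(|s|+h)\big).
\]

The last two cases also show that $x^{(s)}-y^{(s)}$ has the sign of $x-y$ for all
$x,y\in X$, when $|s|$ and $h>0$ are small. Hence the numbers $x^{(s)}$ form a run
of $W$ on the input with parameters $(v^0,h)$, and its errors are
$\delta=R-1$.

The function $p_N$ has negative order. Its leading coefficient is a constant
multiple of $v_4v_2^{-N}$ for the coefficients and of $v_4(v_3/v_2)^N$ for the
values. So $p_N^{(s)}/p_N^{(0)}$ equals $e^{2\nu s}$ at $h=0$, and
\[
p_N^{(s)}/p_N^{(0)}-1=s\,\big(2\nu+O(|s|+h)\big).
\]
We may assume $\theta<1$. Put $s=(1-\theta/(4\nu))\eps$, and fix $h$ as a small
enough power of two. For all small $\eps$ the errors then satisfy
$|\delta|\le\eps$, and the relative error of the output is at least
$(2\nu-\theta)\eps$. \qed

\section{Comparison of the constants}

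Table 1 collects the results of \cite{SKW} and of Theorems
\ref{upper}--\ref{scal}.

\begin{center}
{\footnotesize Table 1: First-order stability constants.}

\medskip\small
\begin{tabular}{|l|l|c|c|c|}
\hline
Model & Problem & Algorithm II & Lower bound & Attained\\
\hline
real & coefficients & $3(N+1)$ & $2N$ & $2N+2$\\
 & values & $5(N+1)$ & $4N$ & $4N+2$\\
\hline
complex & coefficients & $(6+\sqrt2)(N+1)$ & $(2+\sqrt2)N$ & $(2+\sqrt2)N+5$\\
 & values & $(8+2\sqrt2)(N+1)$ & $(4+2\sqrt2)N$ & $(4+2\sqrt2)N+5$\\
\hline
real, with & coefficients & $3(N+1)$ & $N$ & $N+5$\\
scaling & values & $5(N+1)$ & $2N$ & $2N+7$\\
\hline
\end{tabular}
\end{center}

Under the assumptions of \cite{SKW}, the real constants of Algorithm II can thus
be reduced asymptotically by the factors $3/2$ and $5/4$, and by no larger
factors. In the complex case the factors are about $2.17$ and $1.59$. The terms
neglected in the lower bounds are very small. For $\eps=2^{-53}$ and $N\le10^6$,
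inequality (\ref{tanh}) gives $k_N>2\nu-10^{-9}$ in the real case.

One further assumption removes the linear growth altogether. Suppose that a
binary arithmetic also subtracts exactly whenever $y/2\le x\le2y$, as IEEE
arithmetic does by Sterbenz's lemma \cite[Chapter 2]{Hbook}. Scaling a number
into $[1,2)$, subtracting $1$ and repeating then reveals any number of its binary
digits. An algorithm can therefore find, by integer computation, a dyadic number
$\hat p$ that satisfies (\ref{stab}) with $k_N=1$. It can then add up the binary
digits of $\hat p$, starting from the smallest. The moduli of the partial sums
total at most $3|\hat p|$, so $k_N=4+O(\eps)$.

The lower bounds therefore do not carry over to IEEE arithmetic. They show that a
sublinear constant can only come from properties of the arithmetic beyond
(\ref{model}) and exact scaling, such as those used in compensated algorithms
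\cite{Dek,Gra}.

\end{document}
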